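\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\info}{\mathcal{I}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Sym}{Sym}

\title{Optimal block designs for multitiered experiments\\ with a chain of randomizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multiphase experiment the designer chooses how the blocks of different
phases meet, so the variance matrix is part of the design. This paper treats
experiments in which plots, possibly split into samples first, pass through
phases that each have one system of equal-sized incomplete blocks. Variance
components are nonnegative and estimation is by generalized least squares.
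For any number of phases, an explicit bound on the treatment information is
proved. A single design, of suitable size, attains it for all variance
components if and only if certain ratios are integers; there is then a design
that is universally optimal for all variance components. For two random
factors and any number $v$ of treatments, one design has efficiency at least
$1-1/(2v-2)$ for all variance components. When plots are split or block sizes
differ, and the components are positive, one design is strictly better than
every anova-applicable design of the same size. The bounds hold for every
size of experiment. The general constructions need a multiple of an explicit,
large number of units, but some small optimal designs are also given.
\end{abstract}

\section{Introduction}

Bailey and Brien \cite{BB} obtain the variance matrix for an experiment whose
randomizations form a chain. For a given structure-balanced design they find
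the generalized least squares (GLS) estimators of treatment effects and their
variances. They also single out the \emph{anova-applicable} designs, for which
estimation can be carried out by analysis of variance. This leaves the
question that an experimenter meets first: which design should be used, given
that the variance components are not known in advance?

Two-phase experiments go back to McIntyre \cite{McI}. Wood, Williams and Speed
\cite{WWS} analyse those with nonorthogonal phases, and Jarrett and Ruggiero
\cite{JR} compare designs for microarrays. Principles of design are discussed
by Bailey \cite{Btalk} and by Brien, Harch, Correll and Bailey \cite{BHCB}.
Brien \cite{Brien19} finds nonorthogonal designs by computer search at assumed
values of the variance components. There is an exact optimality theory for
several blocking factors, including nested blocks and nested rows and columns:
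see Kiefer \cite{Kiefer}, Bagchi, Mukhopadhyay and Sinha \cite{BMS}, Morgan
\cite{Morgan}, and Morgan and Bailey \cite{MB}. In that theory the
relationship between the blocking factors is given. In a multiphase experiment
it is chosen. I know of no earlier optimality theorem that ranges over this
choice and over all variance components.

This paper gives such theorems for the experiments described in
Section~\ref{sec:model}. These have one system of incomplete blocks in each
blocked phase, no splitting of plots after the first such phase, and
nonnegative variance components. The good designs have two features. First,
the \emph{sets of treatments} in the blocks through any one unit are nested.
This is already true of nested block designs \cite{Preece} and of the
row--column designs of \cite{BMS}. Second, subject to this, each small block
is \emph{scattered} over large blocks whose other treatments are as varied as
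possible. In particular, it is a mistake to carry small blocks intact into
larger incomplete ones.

Several tools come from elsewhere. Bounding information by inserting trial
values for nuisance effects is familiar from Kushner \cite{Kushner}. The
layers in Section~\ref{sec:two} are those of the Moore bound for graphs, and
the calculation on them is the shorting method for electrical networks
\cite{DS}. The outcome resembles the universal optimality of sharp
configurations on spheres \cite{CK}. The gluing in Section~\ref{sec:glue} is
in the spirit of Leighton's covering theorem \cite{Leighton}.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:glue} gives
the construction used throughout. Section~\ref{sec:many} proves a bound for
any number of phases and determines when it is attained.
Section~\ref{sec:anova} deals with anova-applicable designs.
Section~\ref{sec:two} gives a bound for two random factors that is within a
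factor $1-1/(2v-2)$ of being attained. Examples are in Section~\ref{sec:eg}.
Section~\ref{sec:limit} shows that there may be no design that is optimal for
all variance components if plots in incomplete blocks are later split.

\section{The model and the comparison of designs}\label{sec:model}

\subsection{The experiments considered}

Let $\Gamma$ be a set of $v$ treatments. They are applied to plots, and each
plot gives $r$ samples. The $N$ samples form the set $\Omega$ of observational
units. The samples then pass through one or more phases. In each phase they
are grouped into blocks of a prescribed size between $2$ and $v-1$. If $r=1$
then the field phase may be one of these blocked phases. If $r>1$ then the
field phase is unblocked; complete field blocks are added in
Section~\ref{sec:glue}.

It is convenient to treat plots and blocks alike. Let $F_1,\ldots,F_m$ be
factors on $\Omega$. Every class of $F_i$ has $n_i$ units and may contain at
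most $k_i$ different treatments. A block factor has $k_i=n_i$, which is no
restriction. The plot factor, present when $r>1$, has $n_i=r$ and $k_i=1$. The
order of the phases does not affect the model, so assume throughout that
\[
m\geq2,\qquad n_i\geq 2,\qquad k_i\mid n_i,\qquad
1\leq k_1\leq\cdots\leq k_m<v,\qquad k_2\geq2 .
\]
A \emph{design} $d$ is a choice of the partitions $F_1,\ldots,F_m$ together
with an allocation of treatments that respects the limits $k_i$. Unequal
replication and repeated treatments in a block are allowed. The design is
randomized by the chain of permutations in \cite{BB}; in general these
randomizations are randomized-inclusive in the sense of \cite{BB06}.

By Section~10 of \cite{BB}, the variance matrix is a linear combination of the
relationship matrices of the factors. The term for the overall mean does not
affect contrasts. The terms for individual units merge into a multiple of the
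identity, which is assumed positive and scaled to $1$. Hence
\[
V=I+\sum_{i=1}^m a_iB_i ,
\]
where $B_i$ is the orthogonal projector that averages over the classes of
$F_i$, and $a_i/n_i$ is the canonical component for $F_i$. These components
are assumed to be nonnegative. Formulae are written for $a_i>0$. Statements of
optimality and efficiency extend to $a_i=0$ by continuity.

\subsection{Information and optimality}

Let $X$ be the $\Omega\times\Gamma$ design matrix, let $\rho$ be the vector of
replications, and put $b=(1+\sum a_i)^{-1}$. The GLS information matrix for
treatment contrasts is
\[
C=X'V^{-1}X-bN^{-1}\rho\rho' .
\]
Put $\info(d)=N^{-1}\trace C$. For $\Omega\times\Gamma$ matrices define
$\ip{Y}{Z}=N^{-1}\trace(Y'Z)$, with norm $\norm{\cdot}$. Let $U_0$ be obtained
from $X$ by subtracting $1/v$ from every entry. Since $\rho'\rho\geq N^2/v$,
\begin{equation}\label{eq:info}
\info(d)\leq\ip{X}{V^{-1}X}-b/v=\ip{U_0}{V^{-1}U_0}.
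\end{equation}
If $d$ is equireplicate then equality holds and $C=U_0'V^{-1}U_0$.

Call $d$ \emph{balanced} if $C$ is invariant under all permutations of the
treatments. Every treatment difference is then estimated with variance
$2(v-1)/(N\info(d))$. Kiefer \cite{Kiefer} showed that a balanced design which
maximizes $\info$ is \emph{universally optimal}: it minimizes every convex,
permutation-invariant function of $C$ that does not increase when $C$ is
scaled up.

The A-, D- and E-criteria are the harmonic mean, geometric mean and minimum of
the $v-1$ eigenvalues of $C$ on contrasts. Each is at most the arithmetic
mean, with equality for a balanced design. So a balanced design $d^*$ has
efficiency at least $\info(d^*)/\info(d)$ relative to any design $d$, on all
three criteria. Comparisons are always between designs with the same $N$.

\begin{lemma}\label{lem:var}
Let $Y$ be an $\Omega\times\Gamma$ matrix.
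\begin{enumerate}
\item[(a)] If $Y=Z+\sum_iY_i$ with $B_iY_i=Y_i$, then
$\ip{Y}{V^{-1}Y}\leq\norm{Z}^2+\sum_i\norm{Y_i}^2/a_i$. If equality holds then
$Y_i=a_iB_iZ$ for all $i$.
\item[(b)] For every $Z$,
$\ip{Y}{V^{-1}Y}\geq2\ip{Y}{Z}-\norm{Z}^2-\sum_ia_i\norm{B_iZ}^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $W=V^{-1}Y$. In (a), the difference between the two sides is
$\norm{Z-W}^2+\sum_i\norm{Y_i-a_iB_iW}^2/a_i$. In (b) it is
$\ip{Z-W}{V(Z-W)}$.
\end{proof}

\section{Constructing designs from templates}\label{sec:glue}

In the designs to be constructed, each pair $(\omega,t)$ in
$\Omega\times\Gamma$ has a \emph{level}, which describes how unit $\omega$ is
placed relative to treatment $t$. Let $e_0,\ldots,e_D$ be nonnegative integers
with $e_0=1$ and sum $v$. A \emph{template} for $F_i$ is a list of $v$
multisets, called columns, each containing $n_i$ levels. Level $j$ must occur
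$n_ie_j$ times in all, and level $0$ must occur in at most $k_i$ columns. Put
\[
N_0=v!\,\operatorname{lcm}(n_1,\ldots,n_m).
\]

\begin{lemma}\label{lem:glue}
Suppose that $N_0\mid N$ and that a template is given for each factor, all
with the same $e_0,\ldots,e_D$. Then there are a design and an assignment of
levels with the following properties.
\begin{enumerate}
\item[(a)] Each unit has $e_j$ treatments at level $j$, and receives the one
at level $0$.
\item[(b)] In each class of $F_i$, the multisets of levels of the $v$
treatments are the columns of the template for $F_i$, in some order.
\item[(c)] The design is equireplicate, and balanced for all
$a_1,\ldots,a_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a function $\pi$ on $\Gamma$ that takes the value $j$ exactly $e_j$ times.
Index the columns of the template for $F_i$ by $\Gamma$. Form a bipartite
multigraph between the columns and a second copy of $\Gamma$: each occurrence
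of level $j$ in a column gives an edge to an element of $\pi^{-1}(j)$, and
these edges are shared equally among those elements. The graph is regular of
degree $n_i$. By K\"onig's theorem it splits into $n_i$ perfect matchings.
Thus there are permutations $\sigma_{i1},\ldots,\sigma_{in_i}$ of $\Gamma$
such that column $t$ consists of the levels $\pi(\sigma_{iu}(t))$ for
$1\leq u\leq n_i$.

Take $\Omega=\Sym(\Gamma)\times S$, where $|S|=N/v!$. Give the pair
$((g,s),t)$ the level $\pi(g(t))$, and allocate treatments as in (a). For
$F_i$, split $S$ into sets $\{s_1,\ldots,s_{n_i}\}$. For each such set and
each $g$ in $\Sym(\Gamma)$, make
\[
\{(\sigma_{iu}g,\,s_u):1\leq u\leq n_i\}
\]
a class. These classes partition $\Omega$, and the levels of $t$ in the
displayed class form column $g(t)$. This proves (b). Multiplication on the
right by any element of $\Sym(\Gamma)$ preserves every factor and relabels the
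treatments, and every relabelling arises in this way. This proves (c).
\end{proof}

Complete blocks can be added at no cost. An extra random factor cannot
increase information, so every upper bound below remains valid. In the design
just constructed, consider the orbits on $\Omega$ of right multiplication by a
fixed $v$-cycle. Each orbit contains every treatment once. So the vectors
constant on orbits form a $V$-invariant space orthogonal to the columns of
$U_0$. Hence a further factor whose classes are equal-sized unions of orbits
changes neither $V^{-1}U_0$ nor $C$. This covers complete field blocks, made
from the $v$ images of a plot. It also covers extra phases whose block sizes
are multiples of $v$.

\section{Experiments with any number of phases}\label{sec:many}

\subsection{A bound and the designs that attain it}

Put $k_0=1$, $k_{m+1}=v$ and $\ell_j=1/k_j-1/v$. Define a continued fraction
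by
\begin{equation}\label{eq:cf}
\theta_m=\ell_m,\qquad
\theta_{j-1}=\ell_{j-1}-\ell_j+
\Bigl(\frac{a_j}{\ell_j}+\frac1{\theta_j}\Bigr)^{-1}
\quad(j=m,\ldots,1),\qquad \theta^*=\theta_0 .
\end{equation}
Also put $n=\min_i n_i$ and
\[
\mu_{ij}=\frac{n_i(k_j-k_i)}{v-k_i}\qquad(1\leq i<j\leq m).
\]

\begin{theorem}\label{thm:many}
\begin{enumerate}
\item[(a)] Every design, of any size, has $\info(d)\leq\theta^*$.
\item[(b)] If $N_0\mid N$ then there is a balanced design $d^*$, not depending
on $a_1,\ldots,a_m$, with
\[
\info(d^*)\geq\Bigl(1-\frac1{n(k_2-1)}\Bigr)\theta^* .
\]
\item[(c)] If every $\mu_{ij}$ is an integer then $\info(d^*)=\theta^*$, so
$d^*$ is universally optimal for all $a_1,\ldots,a_m$. Conversely, if a design
of any size has $\info(d)=\theta^*$ for all positive $a_1,\ldots,a_m$, then
every $\mu_{ij}$ is an integer.
\end{enumerate}
\end{theorem}

\subsection{Proof of the bound}

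For real $\alpha_1,\ldots,\alpha_m$ put $s_j=1-\alpha_1-\cdots-\alpha_j$, with
$s_0=1$, and consider the strictly convex function
\begin{equation}\label{eq:ladder}
\sum_{j=0}^m(\ell_j-\ell_{j+1})s_j^2+\sum_{i=1}^m\frac{\ell_i\alpha_i^2}{a_i}.
\end{equation}
Minimizing over $s_m,\ldots,s_1$ in turn shows that its minimum is $\theta^*$,
attained at $s_j=s_{j-1}\ell_j/(\ell_j+a_j\theta_j)$. From now on $\alpha$
denotes this minimizer. Thus $\alpha_i>0$ and $\sum\alpha_i<1$. For
$0\leq i\leq m$ put
\begin{equation}\label{eq:gamma}
\gamma_i=\sum_{j=i}^m(\ell_j-\ell_{j+1})s_j
=s_m\ell_i+\sum_{j>i}\alpha_j(\ell_i-\ell_j).
\end{equation}
The equations for the minimum are
\begin{equation}\label{eq:stat}
\gamma_i=\alpha_i\ell_i/a_i\qquad(1\leq i\leq m).
\end{equation}

Take any design. For each class of $F_i$ choose a set of exactly $k_i$
treatments that includes all those occurring in the class. Let $T_i(\omega)$
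be the set chosen for the class of $\omega$, and let $T_0(\omega)$ contain
only the treatment on $\omega$. Let $U_i$ have $(\omega,t)$-entry
$k_i^{-1}-v^{-1}$ if $t\in T_i(\omega)$, and $-v^{-1}$ otherwise. Then
$B_iU_i=U_i$ for $i\geq1$. For $i\leq j$,
\[
\ip{U_i}{U_j}=\frac1N\sum_\omega
\frac{|T_i(\omega)\cap T_j(\omega)|}{k_ik_j}-\frac1v\leq\ell_j .
\]
Equality holds if and only if $T_i(\omega)\subseteq T_j(\omega)$ for all
$\omega$. In particular it holds when $i=0$ or $i=j$.

Put $Z=U_0-\sum_i\alpha_iU_i$. If all these inequalities were equalities then
$\norm{Z}^2$ would be the first sum in \eqref{eq:ladder}. So \eqref{eq:info}
and Lemma~\ref{lem:var}(a), with $Y_i=\alpha_iU_i$, give
\begin{equation}\label{eq:defect}
\info(d)\leq\theta^*-2\sum_{1\leq i<j\leq m}\alpha_i\alpha_j
\bigl(\ell_j-\ip{U_i}{U_j}\bigr)\leq\theta^* .
\end{equation}
This proves part (a).

\subsection{Flag designs}

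Call an equireplicate design a \emph{flag design} if
\[
T_0(\omega)\subseteq\cdots\subseteq T_m(\omega)\ \text{ for all }\omega,
\qquad B_iU_j=U_i\ \text{ whenever } j\leq i .
\]
Suppose that $j>i$ and $t\notin T_i(\omega)$. Let $c_{ij}(\omega,t)$ be the
number of units $\omega'$ in the $F_i$-class of $\omega$ with
$t\in T_j(\omega')$. In a flag design its average over such $t$ is $\mu_{ij}$.
Comparison of entries gives
\begin{equation}\label{eq:E}
B_iU_j=(\ell_j/\ell_i)U_i+E_{ij},
\end{equation}
where $E_{ij}$ has entry $(c_{ij}(\omega,t)-\mu_{ij})/(n_ik_j)$ if
$t\notin T_i(\omega)$, and $0$ otherwise. In particular
$\ip{E_{ij}}{U_i}=0$.

In a flag design $\ip{Z}{U_i}=\gamma_i$. Hence \eqref{eq:stat} gives
\[
\gamma_0=\ip{U_0}{Z}=\norm{Z}^2+\sum_i\alpha_i\gamma_i=\theta^*,
\qquad
B_iZ=\frac{\alpha_i}{a_i}U_i-\sum_{j>i}\alpha_jE_{ij}.
\]
Now Lemma~\ref{lem:var}(b) shows that
\begin{equation}\label{eq:loss}
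\info(d)\geq\theta^*-\sum_ia_i\Bigl\lVert\sum_{j>i}\alpha_jE_{ij}\Bigr\rVert^2 .
\end{equation}
If every $E_{ij}$ is zero then the bound is attained. In that case $VZ=U_0$,
so that
\begin{equation}\label{eq:C}
C=U_0'U_0-\sum_i\alpha_iU_i'U_i .
\end{equation}

To construct $d^*$, use levels $0,\ldots,m+1$ with $e_0=1$ and
$e_j=k_j-k_{j-1}$. In the template for $F_i$, each of the first $k_i$ columns
has $n_ie_j/k_i$ copies of level $j$, for every $j\leq i$. List the remaining
$n_i(v-k_i)$ entries in increasing order, and deal them cyclically to the
other $v-k_i$ columns. Apply Lemma~\ref{lem:glue}. Then $T_j(\omega)$ is the
set of treatments whose level at $\omega$ is at most $j$. The result is a
balanced flag design in which every $c_{ij}(\omega,t)$ is
$\lfloor\mu_{ij}\rfloor$ or $\lceil\mu_{ij}\rceil$. This proves the first
statement in part (c).

If $f$ is the fractional part of $\mu_{ij}$, then $f(1-f)\leq\mu_{ij}$, and so
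\[
\norm{E_{ij}}^2=\frac{(v-k_i)f(1-f)}{n_i^2k_j^2}
\leq\frac{k_j-k_i}{n_ik_j^2}=\frac{k_i(\ell_i-\ell_j)}{n_ik_j}.
\]
Use the triangle and Cauchy--Schwarz inequalities, then \eqref{eq:gamma},
\eqref{eq:stat} and $k_i\ell_i\leq1$. They give
\[
a_i\Bigl\lVert\sum_{j>i}\alpha_jE_{ij}\Bigr\rVert^2
\leq\frac{a_ik_i}{n_i}\sum_{j>i}\alpha_j(\ell_i-\ell_j)
\sum_{j>i}\frac{\alpha_j}{k_j}
\leq\frac{\alpha_i}{n}\sum_{j\geq2}\frac{\alpha_j}{k_j}.
\]
Also \eqref{eq:gamma} gives
$\theta^*=\gamma_0\geq\sum_j\alpha_j(1-1/k_j)\geq(k_2-1)\sum_{j\geq2}\alpha_j/k_j$.
Summing over $i$ in \eqref{eq:loss} proves part (b).

Finally, suppose that $\info(d)=\theta^*$ for all positive $a_1,\ldots,a_m$.
By \eqref{eq:defect} the sets $T_i(\omega)$ are nested. By
Lemma~\ref{lem:var}(a), $B_i(U_0-\sum_j\alpha_jU_j)$ is a multiple of $U_i$.
Every positive $\alpha$ with $\sum\alpha_j<1$ arises from some positive
$a_1,\ldots,a_m$, because \eqref{eq:stat} can be solved for them. Therefore
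each $B_iU_j$ is a multiple of $U_i$. For $j>i$, the inner product with $U_i$
shows that the multiple is $\ell_j/\ell_i$. Comparing entries as in
\eqref{eq:E} gives $c_{ij}(\omega,t)=\mu_{ij}$, so $\mu_{ij}$ is an integer.
This completes the proof of Theorem~\ref{thm:many}. \qed

\section{Anova-applicable designs}\label{sec:anova}

Call a design \emph{anova-applicable} if every column of $X$ is a sum of
common eigenvectors of $B_1,\ldots,B_m$. This holds under the condition of the
same name in \cite{BB}. It also holds whenever the $B_i$ commute. So it covers
nested blocks, and blocks of two phases arranged as the rows and columns of
rectangles. Put $b_j=(1+a_1+\cdots+a_j)^{-1}$, with $b_0=1$, and
\[
\theta_{\mathrm A}=\sum_{j=0}^m(\ell_j-\ell_{j+1})b_j .
\]

\begin{theorem}\label{thm:anova}
Suppose that every $a_i$ is positive.
\begin{enumerate}
\item[(a)] Every anova-applicable design has $\info(d)\leq\theta_{\mathrm A}$.
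\item[(b)] Every flag design has $\info(d)\geq\theta_{\mathrm A}$. The
inequality is strict if, for some $i<j$, the set $T_j(\omega)$ is not constant
on the classes of $F_i$.
\item[(c)] If $k_1<k_m$ and $N_0\mid N$, then $d^*$ is strictly better than
every anova-applicable design on each of the A-, D- and E-criteria.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $\varepsilon$ in $\{0,1\}^m$, let $p(\varepsilon)$ be the squared norm
of the component of $U_0$ on which each $B_i$ has eigenvalue $\varepsilon_i$.
Then $\sum p(\varepsilon)=\ell_0$. Also
$\sum\varepsilon_ip(\varepsilon)=\norm{B_iU_0}^2\geq\ell_i$, because at most
$k_i$ treatments occur in a class of $F_i$. The function
$y^{-1}-(y+a_i)^{-1}$ decreases in $y$. Adding the terms $a_i\varepsilon_i$ one
at a time therefore gives
\[
\Bigl(1+\sum_ia_i\varepsilon_i\Bigr)^{-1}\leq1-\sum_i\varepsilon_i(b_{i-1}-b_i).
\]
Multiply by $p(\varepsilon)$ and sum. By \eqref{eq:info},
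$\info(d)\leq\ell_0-\sum_i\ell_i(b_{i-1}-b_i)=\theta_{\mathrm A}$.

(b) Put $U_{m+1}=0$ and
\[
W_i=\sum_{j=i}^m b_j(U_j-U_{j+1})=b_iU_i-\sum_{j=i+1}^m(b_{j-1}-b_j)U_j .
\]
The differences $U_j-U_{j+1}$ are orthogonal, with squared norms
$\ell_j-\ell_{j+1}$. The projector $B_i$ annihilates those with $j<i$, so
$B_iW_0=B_iW_i$. Lemma~\ref{lem:var}(b), with $W_0$ in place of $Z$, gives
\begin{equation}\label{eq:gain}
\info(d)\geq\theta_{\mathrm A}+\sum_ia_i\norm{W_i-B_iW_i}^2 .
\end{equation}
Given $T_i(\omega)$, row $\omega$ of $W_i$ determines all the $T_j(\omega)$
with $j>i$, because they are nested and $b_{j-1}>b_j$. So $W_i\neq B_iW_i$
unless all these sets are constant on the classes of $F_i$.

(c) Here $0<\mu_{1m}<n_1$ and $n_1\geq2$. In $d^*$ the counts
$c_{1m}(\omega,t)$ have average $\mu_{1m}$ and differ by at most $1$. Hence
one of them lies strictly between $0$ and $n_1$, and $T_m$ is not constant on
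the classes of $F_1$. Now apply (a) and (b), and the fact that $d^*$ is
balanced.
\end{proof}

\section{Experiments with two random factors}\label{sec:two}

\subsection{A bound for every number of treatments}

Let $m=2$. This covers two-phase experiments with incomplete blocks in both
phases and no splitting. It also covers those in which split plots are
followed by incomplete laboratory blocks. If $k_1=k_2$ then $\mu_{12}=0$ and
Theorem~\ref{thm:many} applies, so assume that $k_1<k_2$. For large $v$ we
have $0<\mu_{12}<1$, and a different bound is needed.

For $j\geq3$, let $F_j$, $n_j$, $a_j$, $B_j$ mean $F_1$, $n_1$, $a_1$, $B_1$
if $j$ is odd, and $F_2$, $n_2$, $a_2$, $B_2$ if $j$ is even. Put $e_0=1$,
$e_1=k_1-1$, $e_2=k_2-k_1$, and
\[
e_j=\min\{(n_j-1)e_{j-1},\ v-e_0-\cdots-e_{j-1}\}\qquad(j\geq3).
\]
Stop at the first $D$ for which $e_0+\cdots+e_D=v$. Then $D\geq3$. Put
$e_{D+1}=0$ and
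\[
v_1=k_1,\qquad v_2=k_2,\qquad v_j=e_{j-1}+e_j\quad(3\leq j\leq D+1),
\qquad c=\frac{n_De_{D-1}}{v_D}.
\]
When $D=3$, the number $c$ is $\mu_{12}$. Define $g_1=v_1/a_1$,
$g_{D+1}=v_{D+1}/a_{D+1}$, and
\[
g_j=\frac{v_j}{a_j}+\Bigl(\frac1{e_j}+\frac1{g_{j+1}}\Bigr)^{-1}
\qquad(j=D,\ldots,2).
\]
Finally put
\[
g=\Bigl(\frac1{g_1}+\frac1{g_2}\Bigr)^{-1},\qquad s=\frac1{k_1+g},\qquad
\theta^\dagger=1-s-\frac bv .
\]

\begin{theorem}\label{thm:two}
Suppose that $m=2$ and $k_1<k_2<v$.
\begin{enumerate}
\item[(a)] Every design, of any size, has $\info(d)\leq\theta^\dagger$.
\item[(b)] If $N_0\mid N$ then there is a balanced design $d^\dagger$, not
depending on $a_1$ or $a_2$, with
\[
\info(d^\dagger)\geq\Bigl(1-\frac1{2(v-1)}\Bigr)\theta^\dagger .
\]
\item[(c)] If $c$ is an integer then $\info(d^\dagger)=\theta^\dagger$, so
$d^\dagger$ is universally optimal for all $a_1$, $a_2$. If $c$ is not an
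integer then no design attains $\theta^\dagger$ at any positive $a_1$, $a_2$.
\end{enumerate}
\end{theorem}

\subsection{The trial values}

Put $h_1=gs/g_1$ and $h_2=gs/g_2$, so that $h_1+h_2=s$. For $2\leq j\leq D$ put
\[
h_{j+1}=\frac{e_jh_j}{e_j+g_{j+1}},\qquad\delta_j=h_j-h_{j+1}.
\]
Then $h_1>0$ and $h_2>\cdots>h_{D+1}>0$. The definitions give
\begin{equation}\label{eq:flow}
e_j\delta_j=g_{j+1}h_{j+1},\qquad g_jh_j=\frac{v_jh_j}{a_j}+e_j\delta_j
\qquad(2\leq j\leq D).
\end{equation}
Reading $e_{D+1}\delta_{D+1}$ as $0$, it follows that
\begin{equation}\label{eq:node}
e_{j-1}\delta_{j-1}-e_j\delta_j=v_jh_j/a_j\qquad(3\leq j\leq D+1).
\end{equation}
In particular $\delta_D=h_{D+1}/a_{D+1}$. Define the costs
\begin{align*}
w_0&=(1-s)^2+\frac{h_1^2}{a_1}+\frac{h_2^2}{a_2},&
w_1&=s^2+\frac{h_1^2}{a_1}+\frac{h_2^2}{a_2},\\
w_*&=(h_1+h_4)^2+\frac{h_1^2}{a_1}+\frac{h_4^2}{a_2},&
w_j&=\delta_j^2+\frac{h_j^2}{a_j}+\frac{h_{j+1}^2}{a_{j+1}}\quad(2\leq j\leq D),
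\end{align*}
and put $R=e_2^{-1}\sum_{j=2}^De_j(w_j-w_D)$.

\begin{lemma}\label{lem:cost}
{\rm(a)} $\sum_{j=0}^De_jw_j=1-s$.\quad
{\rm(b)} $w_j\geq w_D$ for $2\leq j\leq D$.\quad
{\rm(c)} $w_1-R\geq w_*+w_D$.
\end{lemma}

\begin{proof}
Multiply \eqref{eq:node} by $h_j$ and sum. This gives
$\sum_{j=3}^{D+1}v_jh_j^2/a_j=e_2\delta_2h_2-\sum_{j=2}^De_j\delta_j^2$, and
hence
\begin{equation}\label{eq:tail}
\sum_{j=2}^De_jw_j=e_2\bigl(h_2\delta_2+h_2^2/a_2\bigr).
\end{equation}
So the sum in (a) is $(1-s)^2+(k_1-1)s^2+g_1h_1^2+g_2h_2^2$. The last two
terms add to $gs^2$, and the total is $1-s$.

For (b), note that $w_D=h_D^2/a_D+h_Dh_{D+1}/a_{D+1}$. This is at most
$h_D^2(1/a_1+1/a_2)$, which is at most $w_j$ when $2\leq j<D$.

For (c), equation \eqref{eq:tail} gives $R\leq h_2\delta_2+h_2^2/a_2-w_D$.
Hence
\[
w_1-R-w_D\geq h_1^2(1+1/a_1)+2h_1h_2+h_2h_3 .
\]
Since $g_4\geq e_3/a_2$, we have $h_3\geq h_4(1+1/a_2)$. Together with
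$h_2\geq h_4$, this shows that the right-hand side is at least $w_*$.
\end{proof}

\subsection{Proof of the bound}

Take any design. For each treatment $t$, sort the classes of the two factors
into layers $1,\ldots,D+1$, with layer $j$ made of classes of $F_j$. Layers
$1$ and $2$ consist of the classes in which $t$ occurs. For $3\leq j<D$, layer
$j$ consists of the classes not yet placed that meet a class in layer $j-1$.
All remaining classes go into layer $D$ or $D+1$, according to their factor.

In column $t$, let $Y_1$ equal $h_1$ on layer $1$ and $-h_j$ on each odd layer
$j\geq3$. Let $Y_2$ equal $h_j$ on each even layer $j$. Put $Z=X-Y_1-Y_2$. The
\emph{cost} of a pair $(\omega,t)$ is the value of $Z^2+Y_1^2/a_1+Y_2^2/a_2$
at that entry. By Lemma~\ref{lem:var}(a), $N\ip{X}{V^{-1}X}$ is at most the
total cost. Classify the pairs by the layers of the two classes containing
$\omega$:
\begin{center}
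\begin{tabular}{llll}
\hline
type & layers & further condition & cost\\
\hline
$0$ & $1$ and $2$ & $\omega$ receives $t$ & $w_0$\\
$1$ & $1$ and $2$ & $\omega$ does not receive $t$ & $w_1$\\
$*$ & $1$ and $j$ & $j\geq4$ & at most $w_*$\\
$j$ & $j$ and $j+1$ & $2\leq j\leq D$ & $w_j$\\
\hline
\end{tabular}
\end{center}
This list is complete. Indeed, suppose that the lower layer is $j\geq2$. If
$j\leq D-2$ then the other is $j+1$ by construction. If $j\geq D-1$ then the
other is $j+1$ by parity.

Let $M_j$ and $M_*$ count the pairs of each type, over all treatments. There
are $vN$ pairs, and $M_0=N$. The limits on the numbers of treatments in a
class give
\[
M_1+M_*\leq(k_1-1)N,\qquad M_1+M_2\leq(k_2-1)N .
\]
For $3\leq j<D$, each class in layer $j$ has a unit of type $j-1$, so it has
at most $n_j-1$ units of type $j$. Thus $M_j\leq(n_j-1)M_{j-1}$, and so
$M_j\leq M_2e_j/e_2$. Subtract $w_D$ from each cost and use
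Lemma~\ref{lem:cost}. The total cost is at most
\begin{align}
&vNw_D+N(w_0-w_D)+M_1(w_1-w_D)+M_*(w_*-w_D)+M_2R\nonumber\\
&\qquad\leq vNw_D+N(w_0-w_D)+(M_1+M_*)(w_1-R-w_D)+(M_1+M_2)R\label{eq:count}\\
&\qquad\leq N\{vw_D+(w_0-w_D)+e_1(w_1-w_D)+e_2R\}=N(1-s).\nonumber
\end{align}
With \eqref{eq:info}, this proves part (a) of Theorem~\ref{thm:two}.

Suppose that equality holds. Since $w_*$ and $w_D$ are positive,
Lemma~\ref{lem:cost}(c) and \eqref{eq:count} force $M_*=0$ and $M_1=e_1N$.
Then $M_j\leq e_jN$ for all $j<D$, so $M_D>0$. Hence some treatment has a
class in layer $D$, and all units in this class have type $D-1$ or $D$. The
entries of $Z$ for these types are $(-1)^D\delta_{D-1}$ and $-(-1)^D\delta_D$.
By Lemma~\ref{lem:var}(a) their mean over the class is $(-1)^Dh_D/a_D$.
Comparison with \eqref{eq:node} shows that exactly $c$ units have type $D-1$.
So $c$ is an integer, which proves the second statement in part (c).

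\subsection{The design and its efficiency}

Use levels $0,\ldots,D$. The template for $F_1$ has $v_j$ columns for each odd
layer $j$, and that for $F_2$ has $v_j$ columns for each even layer $j$. Their
contents are as follows.
\begin{itemize}
\item For $i=1,2$, a column in layer $i$ has $n_ie_j/k_i$ copies of each level
$j\leq i$.
\item For $3\leq j<D$, a column in layer $j$ has one copy of level $j-1$ and
$n_j-1$ copies of level $j$.
\item A column in layer $D$ has $\lfloor c\rfloor$ or $\lceil c\rceil$ copies
of level $D-1$, with average $c$. Its other entries are at level $D$.
\item A column in layer $D+1$ has only level $D$.
\end{itemize}
Each template has $v$ columns and the required totals. Let $d^\dagger$ be the
design given by Lemma~\ref{lem:glue}. Define $Y_1$, $Y_2$ and $Z$ as before,
using the layers of the templates. The entries of $Z$ are $1-s$ at level $0$,
$-s$ at level $1$, and $-(-1)^j\delta_j$ at level $j\geq2$.

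By \eqref{eq:flow}, \eqref{eq:node} and $1-k_1s=g_1h_1=g_2h_2$, the mean of
$Z$ over a class of $F_i$ is the value of $Y_i/a_i$ on that class, except for
an error in layer $D$. There the error is $\pm(\delta_{D-1}+\delta_D)/n_D$
times the deviation of the count from $c$. Let $E$ be the matrix of these
errors. Then
\[
VZ=X+a_DE,\qquad B_DE=E,\qquad\ip{Z}{E}=\norm{E}^2,\qquad\ip{X}{Z}=1-s .
\]
The third identity holds because the errors in each row sum to zero. It
follows that
\[
\info(d^\dagger)=\theta^\dagger-a_D\norm{E}^2+a_D^2\ip{E}{V^{-1}E}.
\]
If $c$ is an integer then $E=0$, which completes part (c). The same
calculation applies to any equireplicate design, of any size, whose levels
satisfy parts (a) and (b) of Lemma~\ref{lem:glue} for these templates.

If $n_1=n_2=2$ then $e_j=1$ for $2\leq j\leq D$, so $c=1$. For part (b) we may
therefore assume that $(n_1-1)(n_2-1)\geq2$. The eigenvalues of $V^{-1}$ are
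at least $b$, so
\begin{equation}\label{eq:gap}
\theta^\dagger-\info(d^\dagger)\leq
\frac{a_D(1+a_{D+1})}{1+a_1+a_2}\norm{E}^2\leq(1+a_1)\norm{E}^2 .
\end{equation}
By \eqref{eq:flow}, $g_jh_j$ decreases from $g_2h_2=gs$. Also
$\delta_D=h_{D+1}/a_{D+1}\leq h_{D-1}/a_{D-1}$. Hence
\[
gs\geq g_{D-1}h_{D-1}\geq e_{D-1}(\delta_D+\delta_{D-1}).
\]
The counts have variance at most $1/4$, and $v_D\leq n_De_{D-1}$. Therefore
\[
\norm{E}^2\leq\frac{v_D(\delta_{D-1}+\delta_D)^2}{4n_D^2}
\leq\frac{(gs)^2}{4n_De_{D-1}} .
\]

Next, $v$ is the sum of the $v_j$ with $j\leq D$ and $j\equiv D\pmod 2$. For
$j\geq3$ we have $v_j\leq n_je_{j-1}$, and these bounds at least double when
$j$ increases by $2$. The first term satisfies $v_1\leq n_3e_2$ or
$v_2\leq n_4e_3$. Thus $v\leq2n_De_{D-1}$. Moreover
$(1+a_1)gs=gs+k_1h_1\leq1$ and $gs\leq1-s$. So \eqref{eq:gap} gives
\[
\theta^\dagger-\info(d^\dagger)\leq\frac{1-s}{2v}.
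\]
Finally, $1/g\leq a_1+a_2$, so $1-s\geq g/(1+g)\geq b$. Hence
$\theta^\dagger\geq(1-s)(1-1/v)$, and part (b) follows. \qed

\section{Examples}\label{sec:eg}

The first two examples give universally optimal designs with far fewer than
$N_0$ units.

\begin{example}[Duplicate samples of wheat]\label{eg:wheat}
Let the treatments be the $k^2$ points of an affine plane of order $k$. Let
$r$ divide $k+1$, with $2\leq r\leq k$. Use $(k+1)/r$ complete field blocks,
and share the parallel classes among them, $r$ to each. Within a field block,
make one laboratory run for each line in its $r$ classes, using one sample
from each plot on that line.

Here $(n_1,k_1)=(r,1)$ and $n_2=k_2=k$, so $D=4$ and $c=r-1$. Fix a treatment
$t$. Its own samples have level $0$, and the other samples in their runs have
level $2$. The remaining samples from the plots of those other samples have
level $3$, and the rest have level $4$. A line missing $t$ meets exactly $r-1$
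of the $r$ lines through $t$ used in the same field block. So the levels
follow the templates of Section~\ref{sec:two}, and $\info(d)=\theta^\dagger$.
Any two treatments are collinear in exactly one field block, so
$X'V^{-1}X=X'Z$ has constant off-diagonal entries. The field blocks do not
alter $C$, since their indicators span a $V$-invariant space orthogonal to the
columns of $U_0$. Thus the design is universally optimal for all variance
components.

With $k=7$ and $r=2$ there are $49$ treatments, four field blocks and $392$
analyses in runs of seven. These are the dimensions of Example~4 of \cite{BB}
if runs are its only laboratory blocking factor. That design keeps the same
plots together in a run on both occasions, so it is anova-applicable. Suppose
that the plot and sample components are equal, so that $a_1=2$, and let
$a_2\to\infty$. Then $\theta_{\mathrm A}\to14/49$ and
$\theta^\dagger\to15/49$. The limiting ratio rises to $8/7$ as the plot
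component grows.
\end{example}

\begin{example}[Incomplete blocks in both phases]
Take the $12$ directed edges of a tetrahedron as units, with the tail of each
as its treatment. The first-phase blocks are the six edges, and the
second-phase blocks are the four faces, oriented consistently. This is a flag
design with $v=4$, $k_1=2$, $k_2=3$ and every count equal to $\mu_{12}=1$.

For an infinite family, let the treatments be the points of the projective
space $\mathrm{PG}(3,q)$. The units are the incident triples (point, line,
plane). A Latin square splits the $(q+1)^2$ units on each line into $q+1$
first-phase blocks, each using every point of the line and every plane through
it once. K\"onig's theorem splits the units on each plane into $q+1$
second-phase blocks, each using every point and every line of the plane once.
This is a flag design with $k_1=q+1$ and $k_2=q^2+q+1$. A point off a line
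lies in exactly one plane through that line, so $E_{12}=0$.

In both cases each phase is a balanced incomplete-block design. By
\eqref{eq:C} the designs are balanced, so they are universally optimal for all
variance components.
\end{example}

\begin{example}[Other parameters]
If there is no splitting and each $v-k_i$ divides $v$, then every $\mu_{ij}$
is an integer. This gives universally optimal designs with any number of
different block sizes, such as sizes $3$, $4$ and $5$ for six treatments. For
duplicate samples measured in pairs, $n_1=n_2=2$ and
Theorem~\ref{thm:two}(c) applies for every $v\geq3$.
\end{example}

\begin{example}[Improving a nested design without enlarging it]
Take an equireplicate design whose first-phase blocks lie inside its
second-phase blocks, with no treatment repeated in a block. Suppose that two
first-phase blocks have the same treatments but lie in second-phase blocks
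with different treatments. Choose one of their treatments, and exchange the
first-phase blocks of the two units that carry it. The matrices $U_j$ are
unchanged, and the result is still a flag design. The proof of
\eqref{eq:gain}, applied to the vectors $U_jx$ for a single contrast $x$,
shows that $x'Cx$ does not fall. Theorem~\ref{thm:anova} shows that
$\trace C$ rises when $a_1$ and $a_2$ are positive.
\end{example}

\section{Incomplete blocks before the plots are split}\label{sec:limit}

The restriction on splitting in Section~\ref{sec:model} cannot simply be
dropped. Consider field blocks of $k'$ plots, with $r$ samples from each plot
and laboratory blocks of $k$ samples. Each plot must now lie in one field
block.

\begin{theorem}
Suppose that $r\geq2$, $2\leq k'\leq k<v$ and $r(v-k)\geq v-1$. Let $N$ be a
multiple of $v!\operatorname{lcm}(rk',k)$. Then no design is A-optimal for all
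nonnegative variance components. The same holds for D- and E-optimality.
\end{theorem}

\begin{proof}
Suppose that $d$ is such a design. At each value of the components, $\info(d)$
must be at least as large as it is for any balanced design.

First set the plot component to zero. The remaining factors have
$(n_1,k_1)=(rk',k')$ and $n_2=k_2=k$. The design $d^*$ for these parameters is
available: in each field block, the $r$ samples with the same treatment form a
plot. Let $a_1=a_2=a\to0$. Then $\alpha_i=a+O(a^2)$ by \eqref{eq:stat}, and
$\info(d^*)\geq\theta^*-O(a^3)$ by \eqref{eq:loss}. Hence \eqref{eq:defect}
forces $T_1(\omega)\subseteq T_2(\omega)$ in $d$, however these sets are
chosen. Fix a plot, and a treatment $t$ in its set $T_1$ other than its own.
Then $t$ occurs in the laboratory block of each of the $r$ samples from that
plot. Otherwise $T_2$ could be chosen to omit $t$, since $k<v$.

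Now set the field-block component to zero instead. The factors have
$(n_1,k_1)=(r,1)$ and $n_2=k_2=k$. The corresponding $d^*$ is available, with
its plots grouped arbitrarily into field blocks. Comparison with it at
$a_1=a_2=0$ shows that $d$ is equireplicate. Put $p=\norm{B_2U_0}^2$ and
$a_1=a_2=a$. Since $B_1U_0=U_0$, expansion of $V^{-1}$ gives
\[
\info(d)=\ell_0-a(\ell_0+p)+a^2(\ell_0+3p)
-a^3\bigl(\ell_0+6p+\norm{B_1B_2U_0}^2\bigr)+O(a^4).
\]
We have $p\geq\ell_2$, with equality for $d^*$. So equality holds for $d$, no
treatment is repeated in a laboratory block, and $d$ is a flag design. By
\eqref{eq:E}, the cubic term shows that $\norm{E_{12}}$ is no larger for $d$
than for $d^*$. The counts $c_{12}(\omega,t)$ are integers with average
$\mu_{12}$, so none exceeds $\lceil\mu_{12}\rceil$. But
$\mu_{12}=r(k-1)/(v-1)\leq r-1$, whereas the previous paragraph found a count
equal to $r$. This is a contradiction.
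\end{proof}

\section{Discussion}

For the experiments considered here, the bounds $\theta^*$ and
$\theta^\dagger$ give a benchmark for any proposed design, including one found
by computer search. When the integrality conditions hold and $N_0\mid N$, the
best design can be chosen with no knowledge of the variance components beyond
their sign. When the conditions fail, the exact optimum is not determined
here. It is only located within the factors given in
Theorems~\ref{thm:many}(b) and~\ref{thm:two}(b).

Theorem~\ref{thm:anova} shows that the convenience of an anova-applicable
design has a price whenever $k_1<k_m$. The comparison is of GLS variances. It
makes no allowance for estimating the components, which may matter in a small
experiment. Negative canonical components, which the randomization-based model
permits, are not covered.

The number $N_0$ is large because the construction uses the whole symmetric
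group. The examples show that much smaller designs can attain the bounds, and
it would be useful to know the smallest size in general. Rows and columns
within one phase, and blocks larger than $v$ whose size is not a multiple of
$v$, also remain to be treated.

\begin{thebibliography}{99}

\bibitem{BMS} Bagchi, S., A. C. Mukhopadhyay and B. K. Sinha (1990).
A search for optimal nested row-column designs.
\emph{Sankhy\=a Ser. B} 52, 93--104.

\bibitem{Btalk} Bailey, R. A. (2008). Design of two-phase experiments.
Lecture slides, Isaac Newton Institute, Cambridge.

\bibitem{BB} Bailey, R. A. and C. J. Brien (2016). Randomization-based models
for multitiered experiments: I. A chain of randomizations.
\emph{Ann. Statist.} 44, 1131--1164. Section and example numbers refer to
arXiv:1310.4132v1.

\bibitem{Brien19} Brien, C. J. (2019). Multiphase experiments with at least
one later laboratory phase. II. Nonorthogonal designs.
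\emph{Aust. N. Z. J. Stat.} 61, 234--268.

\bibitem{BB06} Brien, C. J. and R. A. Bailey (2006). Multiple randomizations.
\emph{J. R. Stat. Soc. Ser. B} 68, 571--609.

\bibitem{BHCB} Brien, C. J., B. D. Harch, R. L. Correll and R. A. Bailey
(2011). Multiphase experiments with at least one later laboratory phase.
I. Orthogonal designs. \emph{J. Agric. Biol. Environ. Stat.} 16, 422--450.

\bibitem{CK} Cohn, H. and A. Kumar (2007). Universally optimal distribution of
points on spheres. \emph{J. Amer. Math. Soc.} 20, 99--148.

\bibitem{DS} Doyle, P. G. and J. L. Snell (1984).
\emph{Random Walks and Electric Networks}.
Washington: Mathematical Association of America.

\bibitem{JR} Jarrett, R. G. and K. Ruggiero (2008). Design and analysis of
two-phase experiments for gene expression microarrays, Part I.
\emph{Biometrics} 64, 208--216.

\bibitem{Kiefer} Kiefer, J. (1975). Construction and optimality of generalized
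Youden designs. In J. N. Srivastava (Ed.), \emph{A Survey of Statistical
Design and Linear Models}, pp. 333--353. Amsterdam: North-Holland.

\bibitem{Kushner} Kushner, H. B. (1997). Optimal repeated measurements
designs: the linear optimality equations. \emph{Ann. Statist.} 25, 2328--2344.

\bibitem{Leighton} Leighton, F. T. (1982). Finite common coverings of graphs.
\emph{J. Combin. Theory Ser. B} 33, 231--238.

\bibitem{McI} McIntyre, G. A. (1955). Design and analysis of two phase
experiments. \emph{Biometrics} 11, 324--334.

\bibitem{Morgan} Morgan, J. P. (1996). Nested designs. In S. Ghosh and
C. R. Rao (Eds.), \emph{Handbook of Statistics} 13, pp. 939--976.
Amsterdam: North-Holland.

\bibitem{MB} Morgan, J. P. and R. A. Bailey (2000). Optimal design with many
blocking factors. \emph{Ann. Statist.} 28, 553--577.

\bibitem{Preece} Preece, D. A. (1967). Nested balanced incomplete block
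designs. \emph{Biometrika} 54, 479--486.

\bibitem{WWS} Wood, J. T., E. R. Williams and T. P. Speed (1988).
Non-orthogonal block structure in two-phase designs.
\emph{Aust. J. Statist.} 30A, 225--237.

\end{thebibliography}
\end{document}
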